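# Recovery of a model from one Sobol' index under perturbed input distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An accurate metamodel has accurate Sobol' indices, but accurate indices do not imply an accurate metamodel. We show that the converse becomes true when the indices must remain accurate under small perturbations of the input marginals, and that one index is enough. For every square-integrable model, a Sobol' index, total-effect index or Shapley effect is either constant under such perturbations or determines the model, up to affine maps and sign changes of additive blocks. Under mild conditions, the uniform error of the index is equivalent to the error of the metamodel in the cut norm. It lies between constant multiples of the relative $L^2$ error and of its square. For Hölder smooth functions we find the optimal exponent of the converse bound, which has three regimes. The proofs rest on the factorization of the output variance as a polynomial in the marginals.

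**Keywords:** global sensitivity analysis, Sobol' indices, metamodel, identifiability, cut norm.

## 1 Introduction

Sensitivity analysis describes a complicated computational model by a few numbers that say how much each input matters. The most common choice is the family of Sobol' indices [15], which divide the output variance among groups of inputs. When the model $f$ is expensive to run, the indices are computed from a metamodel $g$. There are then two errors to compare: the error of $g$ as a function, and the error of its indices.

The input distribution is seldom known exactly either. Second-level sensitivity analysis [11] therefore studies how the indices respond to changes in that distribution. A metamodel used for this purpose must give correct indices for a whole neighborhood of distributions.

### Accuracy of metamodels and of their indices

Known bounds lead from the function to the indices. Janon, Nodet and Prieur [7] start from pointwise bounds on $f-g$. Panin [13, Corollary 2] proved that any two nonconstant square-integrable functions of independent inputs satisfy the sharp inequality

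$$\sum_U |S_U(f)-S_U(g)|\le 2\,\frac{\|f-g\|_\mu}{\mathbb V_\mu^{1/2}[f]}. \tag{1.1}$$

Bounds in the same direction for other importance measures are given in [17].

Panin makes two further remarks. First, (1.1) has no converse, since $x_1$ and $\sin 2\pi x_1$ have the same indices. Second, the bound survives a change of the input measure, so $L^2$ accuracy is sufficient for second-level analysis. Together they raise a question: *is $L^2$ accuracy also necessary for second-level analysis?* In particular, can two different models have the same indices under all nearby distributions?

We are not aware of earlier work on this question. Hart and Gremaud [6] differentiate the indices of a given model with respect to the marginals. Borgonovo, Morris and Plischke [4] fix the model and study its ANOVA expansions under several distributions. Agreement of Sobol' indices has also been considered as a criterion for validating a simplified model [10].

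### Contribution

We prove that one index, regarded as a function of the marginals, determines the model unless that function is constant. The only ambiguities are affine maps of the output and sign changes of additive blocks. No assumption beyond square integrability is needed.

We then prove a converse of (1.1). Let $\Delta$ be the largest error of the index over the neighborhood, and let $\mathcal E_*$ be the relative $L^2$ error of the metamodel modulo these ambiguities. For a class of models that includes polynomial chaos expansions on a cube,

$$c\,\mathcal E_*^2\le\Delta\le C\,\mathcal E_*$$

for all nonconstant square-integrable metamodels. Both exponents are optimal. Table 1 shows how smoothness improves the lower bound.

**Table 1.** Optimal exponent in $\mathcal E_*\lesssim\Delta^\theta$ for smoothness $p$ and input dimension $d$. At $p=d(d-1)/2$ our bound has an extra logarithmic factor.

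| Class of metamodels | $\theta$ |
|---|---|
| $L^2$, or $p\le (d-1)/2$ | $1/2$ |
| $(d-1)/2\le p\le d(d-1)/2$ | $2p/(2p+d-1)$ |
| $p\ge d(d-1)/2$ | $(2p+d)/(2p+2d)$ |
| fixed finite-dimensional space | $1$ |

Section 2 introduces the indices and the perturbations. Section 3 contains the main results, and Section 4 treats smooth functions. Section 5 applies the results to two test functions. All proofs are in Appendix A.

## 2 Sobol' indices

### 2.1 Sobol-Hoeffding decomposition

Let $\mu=\otimes_{i=1}^d\mu_i$ be a product probability measure on $\mathbb R^d$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. For a product measure $\nu$, each $f\in L^2(\nu)$ has an orthogonal decomposition $f=\sum_{U\subseteq\{1,\dots,d\}}f_U(x_U)$, where $f_U$ has mean zero in each of its variables. Put

$$D_U^\nu(f)=\mathbb V_\nu[f_U],\qquad S_U^\nu(f)=D_U^\nu(f)/\mathbb V_\nu[f].$$

We fix weights $a_U\in[0,1]$ and study the index

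$$G^\nu(f)=\sum_{U\ne\emptyset}a_U\,S_U^\nu(f).$$

This covers Sobol' indices of all orders and total-effect indices. It also covers the Shapley effect of $x_i$, for which $a_U=1\{i\in U\}/|U|$ [12].

The functions $f$ and $g$ are always nonconstant. A function is *standardized* if it has mean $0$ and variance $1$ under $\mu$. An input is *active* if the function depends on it. We write ${\sim}I$ for the complement of a set $I$ of inputs.

### 2.2 Perturbed input distributions

Fix any $\delta\in(0,1)$. As in [6], we measure perturbations by the relative change of the marginal densities. Let $\mathcal P_\delta$ be the set of product probability measures $\nu$ with $|d\nu_i/d\mu_i-1|\le\delta$ for all $i$.

**Definition 1.** The *profile* of $f$ is the map $\nu\mapsto G^\nu(f)$ on $\mathcal P_\delta$. The *uniform index error* is

$$\Delta(f,g)=\sup_{\nu\in\mathcal P_\delta}|G^\nu(f)-G^\nu(g)|.$$

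**Definition 2.** If $f=c+u(x_I)+v(x_{\sim I})$ with $u$ and $v$ centered under $\mu$, then $c+u-v$ is a *reflection* of $f$.

We allow $I$ or ${\sim}I$ to be empty. The set $\mathcal R(f)$ of reflections is finite and contains $f$. Reflections and nonconstant affine maps of the output preserve all indices under all product measures. We therefore measure the error of a metamodel by

$$\mathcal E_*(f,g)=\min_{f'\in\mathcal R(f)}\ \min_{\lambda,c\in\mathbb R}\frac{\|f'-\lambda g-c\|_\mu}{\mathbb V_\mu^{1/2}[f]}.$$

If $f$ has no nontrivial additive splitting, then $\mathcal E_*^2=1-\operatorname{corr}_\mu^2(f,g)$.

Sobol' indices sum to one and $|a_U-\frac12|\le\frac12$. Applying (1.1) under each $\nu\in\mathcal P_\delta$ thus gives

$$\Delta(f,g)\le\Big(\frac{1+\delta}{1-\delta}\Big)^{d/2}\mathcal E_*(f,g). \tag{2.1}$$

## 3 From indices to models

We first consider exactly equal profiles. We then turn to approximate equality and discuss the tightness of the resulting bounds.

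### 3.1 Identification

**Condition 1.** The profile of $f$ is not constant.

This condition can be read from the nominal indices. Let $\mathcal K(f)$ consist of the nonempty sets $U$ contained in some $U'$ with $S_{U'}^\mu(f)>0$.

**Lemma 1.** *Condition 1 holds if and only if the weights $a_U$, $U\in\mathcal K(f)$, are not all equal.*

Suppose that $f$ has at least two active inputs. Then Condition 1 holds for the first-order index, the total effect and the Shapley effect of any active input. It also holds for every $S_U$ with $U\in\mathcal K(f)$.

**Theorem 1.** *Let $f,g\in L^2(\mu)$, and let $f$ satisfy Condition 1. Then $f$ and $g$ have the same profile if and only if $g=\lambda f'+c$ for some $f'\in\mathcal R(f)$, $\lambda\ne0$ and $c\in\mathbb R$.*

Functions of a single input, as in Panin's example, are therefore the only models that the profiles of their Sobol' indices fail to determine in this sense.

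For metamodels with finitely many regressors, finitely many distributions suffice.

**Corollary 1.** *Let $\mathcal M\subset L^2(\mu)$ be a space of dimension $N\ge2$ that contains the constants. There are $\nu_1,\dots,\nu_{2N-3}\in\mathcal P_\delta$ with the following property. If $f,g\in\mathcal M$, $f$ satisfies Condition 1, and $G^{\nu_k}(f)=G^{\nu_k}(g)$ for all $k$, then $\mathcal E_*(f,g)=0$.*

### 3.2 Error bounds

#### 3.2.1 Main relationships

**Definition 3.** The function $f$ has a *gate* if $f=c+1_\Gamma(x_I)\,r(x_{\sim I})$ for some nonconstant indicator $1_\Gamma$. If $I$ contains all inputs, $r$ is a number.

**Condition 2.** The function $f$ has no gate.

A gate means that the section $f(x_I,\cdot)$ takes exactly two values as $x_I$ varies, one of which is a constant function. Hence Condition 2 holds if the distribution of $f$ has no atoms. It also holds if $f$ is continuous and the support of $\mu$ is a box.

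**Condition 3.** There is an expansion $f=\sum_k c_k\prod_i\phi_{k,i}(x_i)$ with $|\phi_{k,i}|\le1$ and $\sum_k|c_k|<\infty$.

Condition 3 holds for the Legendre, Chebyshev and trigonometric metamodels of [13].

We use the cut norm of Frieze and Kannan [5] in its signed form,

$$\|u\|_\square=\sup_{|\phi_1|,\dots,|\phi_d|\le1}\Big|\int u(x)\prod_i\phi_i(x_i)\,d\mu(x)\Big|.$$

**Theorem 2.** *Let $f\in L^2(\mu)$ satisfy Conditions 1 and 2.*

*(i) For every sequence $g_n\in L^2(\mu)$, we have $\Delta(f,g_n)\to0$ if and only if $\mathcal E_*(f,g_n)\to0$.*

*(ii) If $f$ also satisfies Condition 3, then for all $g\in L^2(\mu)$,*

$$c\,\mathcal E_*^2(f,g)\le\Delta(f,g)\le C\,\mathcal E_*(f,g). \tag{3.1}$$

*(iii) If, in addition, $f$ is standardized and all its inputs are active, then for all standardized $g$,*

$$c\min_{f'\in\mathcal R(f)}\|g-f'\|_\square\le\Delta(f,g)\le C\min_{f'\in\mathcal R(f)}\|g-f'\|_\square. \tag{3.2}$$

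*The positive constants depend only on $f$, $\mu$, $\delta$ and the weights.*

The norm in (3.2) involves neither the index nor $\delta$. As a result, one index controls all the others, even on a larger neighborhood.

**Corollary 2.** *Under the assumptions of Theorem 2(iii), for each $\delta'\in(0,1)$ there is a constant $C$ such that, for all $g\in L^2(\mu)$,*

$$\sup_{\nu\in\mathcal P_{\delta'}}\sum_U|S_U^\nu(f)-S_U^\nu(g)|\le C\,\Delta(f,g).$$

**Discussion.** A profile is a ratio of two polynomials in the marginals, and its denominator is the variance. We show that on finite input spaces this polynomial is irreducible unless $f$ has a gate. The fraction then cannot be reduced, so it determines the variance under every product measure, up to one common factor. The variance in turn determines the model.

The conditions of Theorem 2 concern only one of the two functions, and $\Delta$ is symmetric. They may therefore be imposed on a known metamodel, leaving the true model arbitrary in $L^2$. Alternatively, if they hold for the model and $g$ is fitted to a random sample, (3.1) gives the risk bound $c\,\mathbb E\,\mathcal E_*^2\le\mathbb E\,\Delta$.

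#### 3.2.2 Tightness of error bounds

In the setting of Theorem 2(iii), let $g$ range over a fixed finite-dimensional space. Equivalence of norms and (3.2) give $\Delta\asymp\mathcal E_*$, so the right exponent in (3.1) is optimal. Theorem 3 below shows that the left exponent is optimal too.

Condition 2 cannot be removed from (3.1).

**Example 1.** Let $\mu$ be uniform on $[0,1]^2$ and take

$$f=1_{[0,1/2]}(x_1)\,x_2,\qquad g=f+2\cdot1_{[1-\varepsilon,1]}(x_1)\,x_2.$$

For a function $\phi(x_1)x_2$, put $\alpha=(\mathbb E_\nu\phi)^2/\mathbb E_\nu\phi^2$ and $\beta=(\mathbb E_\nu x_2)^2/\mathbb E_\nu x_2^2$. Then

$$S_1^\nu=\frac{(1-\alpha)\beta}{1-\alpha\beta},\qquad S_2^\nu=\frac{\alpha(1-\beta)}{1-\alpha\beta},$$

and $\beta$ is bounded away from $1$ on $\mathcal P_\delta$. Write $t=\nu_1[0,\frac12]$ and $s=\nu_1[1-\varepsilon,1]$. For $f$ we have $\alpha=t$, while for $g$

$$\alpha=\frac{(t+2s)^2}{t+4s}=t+\frac{4s^2}{t+4s}.$$

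Hence $\Delta=O(\varepsilon^2)$ for every index. On the other hand, $\mathbb V_\mu[g-f]\asymp\varepsilon$ and $\operatorname{Cov}_\mu(f,g-f)=O(\varepsilon)$, so $\mathcal E_*^2\asymp\varepsilon$.

**Remark 1.** In general every marginal must be perturbed. If $\mu_i$ is kept fixed, composing $f$ with a $\mu_i$-preserving map of $x_i$ changes no index.

## 4 Asymptotic behavior

Let $\mu$ be uniform on $[0,1]^d$, with $d\ge2$. For $p=k+\gamma$, with $k\ge0$ an integer and $\gamma\in(0,1]$, let $C^p$ be the space of functions whose derivatives of order $k$ are $\gamma$-Hölder. This is the notion of smoothness used in [13]. The worst error of a smooth metamodel whose index is uniformly accurate to $\varepsilon$ is

$$\omega(\varepsilon)=\sup\{\mathcal E_*(f,g):\ g\text{ standardized},\ \|g\|_{C^p}\le L,\ \Delta(f,g)\le\varepsilon\}.$$

**Theorem 3.** *Let $f$ be standardized, have all inputs active, and satisfy Conditions 1 and 3. Let $\|f\|_{C^p}<L$, and put*

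$$\theta=\max\Big\{\frac12,\ \min\Big\{\frac{2p}{2p+d-1},\ \frac{2p+d}{2p+2d}\Big\}\Big\}.$$

*If $p\ne d(d-1)/2$, then $\omega(\varepsilon)\asymp\varepsilon^\theta$ as $\varepsilon\to0$. If $p=d(d-1)/2$, then $\varepsilon^\theta\lesssim\omega(\varepsilon)\lesssim\varepsilon^\theta\sqrt{\ln(1/\varepsilon)}$.*

The three regimes correspond to different least visible errors. For small $p$, such an error oscillates over the whole cube and is seen only through the variance it adds. For intermediate $p$, the same oscillation is seen through its correlation with product perturbations. For large $p$, the least visible error is a single narrow bump.

## 5 Test functions

**Sobol' g-function.** Let $f=\prod_{i=1}^d(|4x_i-2|+c_i)/(1+c_i)$, with $c_i\ge0$, $d\ge2$ and uniform inputs on $[0,1]$. Replacing $|4x_i-2|$ by $2x_i$ gives a different function with the same nominal indices. All indices $S_U^\mu(f)$ with $U\ne\emptyset$ are positive, and Conditions 1–3 hold for each of them. The profile of any one of them therefore determines $f$ up to an affine map.

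**Ishigami function.** Let $f=(1+0.1x_3^4)\sin x_1+7\sin^2x_2$, with uniform inputs on $[-\pi,\pi]$. Then

$$S_3^\nu(f)=0.01\,(\mathbb E_\nu\sin x_1)^2\,\mathbb V_\nu[x_3^4]\,/\,\mathbb V_\nu[f].$$

This index and its first derivative vanish at $\nu=\mu$. Nevertheless Conditions 1–3 hold. The only square-integrable functions with the same profile are

$$\lambda\big[(1+0.1x_3^4)\sin x_1\pm7\sin^2x_2\big]+c,\qquad\lambda\ne0.$$

By Corollary 2, a metamodel that reproduces $S_3$ uniformly to within $\varepsilon$ reproduces all the indices to within $C\varepsilon$.

## 6 Conclusion

Up to the natural invariances, and for models without a gate, $L^2$ accuracy of a metamodel is necessary as well as sufficient for second-level analysis of even one nonconstant index. The uniform index error is governed by the cut norm, and this yields the optimal exponents in Table 1.

Three points are left open. Our constants are not explicit. We do not know whether Theorem 2(i) extends to all models with a gate, or whether the logarithm in Theorem 3 is needed.

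## Appendix A: Proofs

### A.1 Polynomial representation

Let $\mathcal B$ be the space of tuples $h=(h_1,\dots,h_d)$ with $h_i\in L^\infty(\mu_i)$ and $\int h_i\,d\mu_i=0$, normed by $\max_i\|h_i\|_\infty$. We call $h_i$ the $i$-th *block*. The map $h\mapsto\otimes_i(1+h_i)\mu_i$ identifies the ball of radius $\delta$ with $\mathcal P_\delta$. For all $h\in\mathcal B$, define

$$m_u(h)=\int u\prod_i(1+h_i)\,d\mu,$$

$$H_U(f;h)=\int\Big(\int f\prod_{i\notin U}(1+h_i)\,d\mu_{\sim U}\Big)^2\prod_{i\in U}(1+h_i)\,d\mu_U.$$

For $U\ne\emptyset$ we have $D_U=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}H_{U'}$. Hence the profile equals $A_f/V_f$, where

$$A_f=\sum_{U\neq\emptyset}a_UD_U(f),\qquad V_f=m_{f^2}-m_f^2.$$

These are continuous polynomials on $\mathcal B$, of degree at most two in each block.

The polynomial $m_u$ is *multi-affine*, meaning that it has degree at most one in each block. So, for directions $\zeta_i$ in distinct blocks $i\in U\ne\emptyset$,

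$$\Big(\prod_{i\in U}\tfrac12\partial_{\zeta_i}^2\Big)V_f=-\Big(\prod_{i\in U}\partial_{\zeta_i}\,m_f\Big)^2. \tag{A.1}$$

We use two standard facts about polynomials of bounded degree on a normed space. Both follow by restriction to a line and compactness; see [2] for sharp forms of the second.

- **(P1)** The supremum of $|P|$ on a ball is at most $C$ times its supremum on a smaller concentric ball. The constant depends only on the degree and the ratio of the radii.
- **(P2)** On a convex set, $\sup|P|\cdot\sup|Q|\le C\sup|PQ|$. The constant depends only on the degrees.

Let $[u]_i$ be the supremum of $|\partial_\zeta m_u(h)|$ over $\|h\|\le1$ and directions $\zeta$ in block $i$ with $\|\zeta\|\le1$. Products of bounded univariate functions span a dense subspace of $L^2(\mu)$. Thus $[u]_i=0$ exactly when $x_i$ is inactive for $u$.

By (A.1), if $h_i=0$ then

$$(\partial_\zeta m_f(h))^2=V_f(h)-\tfrac12V_f(h+\zeta)-\tfrac12V_f(h-\zeta).$$

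Subtracting the same identity for $g$ and using (P2), we obtain

$$[f-g]_i\,[f+g]_i\le C\sup_{\|h\|\le1}|V_f(h)-V_g(h)|. \tag{A.2}$$

### A.2 Reduction to finite grids

On the grid $\{1,\dots,M\}^d$, let $\mathcal T$ be the affine space of tuples $t=(t_1,\dots,t_d)$ with $t_i\in\mathbb R^M$ and $\sum_kt_i(k)=1$. For a function on the grid, $m$, $D_U$, $A$ and $V$ are polynomials on $\mathcal T$, and (A.1) holds. Let $t^0$ denote the uniform weights.

We sample grids at random, as in the theory of graph limits [9]. Let $\xi_{i,k}\sim\mu_i$ be independent. For $k=(k_1,\dots,k_d)$ put $f^{(M)}(k)=f(\xi_{1,k_1},\dots,\xi_{d,k_d})$.

**Lemma 2.** *Let $f,g\in L^2(\mu)$.*

*(a) Almost surely, for each $M$ there are blockwise affine maps $\iota_l:\mathcal T\to\mathcal B$ such that, as $l\to\infty$, $m_f\circ\iota_l\to m_{f^{(M)}}$ and $D_U(f)\circ\iota_l\to D_U(f^{(M)})$ coefficientwise, and likewise for $g$.*

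*(b) Let $\nu\in\mathcal P_\delta$, and let $t_i(k)$ be proportional to $(d\nu_i/d\mu_i)(\xi_{i,k})$. Then $D_U^t(f^{(M)})\to D_U^\nu(f)$ in probability as $M\to\infty$.*

*(c) If $f$ has no gate, then almost surely $f^{(M)}$ has no gate for all large $M$.*

*Proof.* 1) Let $\pi^l_{i,k}$ be $\mu_i$ conditioned on the dyadic interval of length $2^{-l}$ that contains $\xi_{i,k}$. Put

$$\iota_l(t)_i=\sum_kt_i(k)\,\frac{d\pi^l_{i,k}}{d\mu_i}-1.$$

For probability weights $t$, draw independent pairs $(k_i,x_i)$ with $k_i\sim t_i$ and $x_i\mid k_i\sim\pi^l_{i,k_i}$. As functions of these $d$ pairs, $f(x)$ and $f^{(M)}(k)$ have partial variances $D_U(f)(\iota_l(t))$ and $D_U^t(f^{(M)})$ respectively.

Martingale convergence for $f$ and $f^2$ shows that, almost surely, the $L^2$ distance between these two functions tends to zero for every such $t$. The mean and $\sqrt{D_U}$ are 1-Lipschitz in $L^2$. This gives convergence at all probability weights, and hence convergence of the coefficients.

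2) If $f$ is constant on the cells of a finite product partition, (b) follows from the law of large numbers for the marginal cell weights. Such functions are dense in $L^2(\mu)$. Since $t_i(k)\le C/M$, we have $\mathbb E\|u^{(M)}\|_t^2\le C\|u\|_\mu^2$ for all $u$. The Lipschitz property then gives (b) in general.

3) Fix $I$. By Fubini's theorem and independence, the following holds almost surely. Two sampled sections $f(x_I,\cdot)$ agree on the infinite grid if and only if they agree almost everywhere. Likewise, a sampled section is constant on that grid if and only if it is constant almost everywhere.

If $f$ has no gate, its sections take one value, or two nonconstant values, or are not concentrated on two values. On all large grids there are then, respectively, one section, two nonconstant sections, or at least three sections. ∎

### A.3 Factorization of the variance

In this section all functions are defined on a finite grid. The ring of real polynomials on $\mathcal T$ has unique factorization, and the degree $\deg_i$ in block $i$ is additive over products.

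Every multi-affine polynomial equals $m_u$ for a unique $u$, which is recovered by evaluating at point masses. By (A.1), $\deg_iV_f$ is $2$ for active inputs and $0$ otherwise. In particular, $\deg_iA_f\le\deg_iV_f$ for all $i$. So $V_f$ divides $A_f$ only if $A_f/V_f$ is constant.

**Lemma 3.** *(a) If $V_f=PQ$, then $P$ or $Q$ is multi-affine.*

*(b) If $P$ is an irreducible multi-affine factor of $V_f$, then $f$ has a gate $1_\Gamma$ with $m_{1_\Gamma}$ proportional to $P$.*

*Consequently, $V_f$ is irreducible if $f$ has no gate.*

*Proof.* 1) Suppose that $\deg_iP=\deg_jQ=2$. Then $i\ne j$ and $\deg_iQ=\deg_jP=0$. Choose directions $\zeta$ and $\eta$ in blocks $i$ and $j$ with $\partial_\zeta m_f\ne0$ and $\partial_\eta m_f\ne0$. By (A.1),

$$(\partial_\zeta m_f)^2(\partial_\eta m_f)^2=(\tfrac12\partial_\zeta^2P)\,Q\cdot P\,(\tfrac12\partial_\eta^2Q)=-(\partial_\zeta\partial_\eta m_f)^2\,V_f.$$

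The left side is a nonzero square. The right side is nonpositive on the open set of positive weights. This contradiction proves (a).

2) For (b), write $V_f=PQ$ and $P=m_v$. Let $I$ be the set of active inputs of $v$. For a direction $\eta$ in a block outside $I$, (A.1) gives

$$-(\partial_\eta m_f)^2=P\cdot\tfrac12\partial_\eta^2Q.$$

Thus $P$ divides $\partial_\eta m_f$, and the quotient has degree zero in the blocks of $I$. Changing one coordinate of $y=x_{\sim I}$ at a time, we see that any two sections $f(\cdot,y)$ differ by a multiple of $v$.

3) Some section $\phi=f(\cdot,y)$ is nonconstant. Substituting the point mass at $y$ gives $V_\phi=m_vm_w$ for a function $w$ of $x_I$, because $\deg_iQ\le1$ on $I$. In particular, all inputs in $I$ are active for $\phi$.

The variance $V_\phi$ is positive on the connected set of positive weights and vanishes at point masses. After changing both signs if necessary, we get

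$$v\ge0,\qquad w\ge0,\qquad vw=0. \tag{A.3}$$

4) For a direction $\zeta$ in block $i\in I$, (A.1) gives

$$\partial_\zeta m_v\cdot\partial_\zeta m_w=-(\partial_\zeta m_\phi)^2.$$

Regard the three derivatives as polynomials in $(\zeta,t)$. They are nonzero and have degree at most one in each scalar variable, so they are squarefree. By unique factorization they are proportional. Hence there is $\alpha_i\ne0$ such that, whenever only $x_i$ changes, the increments of $v$ and $w$ are $\alpha_i$ and $-1/\alpha_i$ times the increment of $\phi$.

5) All the $\alpha_i$ are equal. Indeed, mixed differences of $\phi$ vanish in any two coordinates with different values of $\alpha$. If $\alpha_i\ne\alpha_j$, then $\phi$ is the sum of a function of $\{x_l:\alpha_l=\alpha_i\}$ and a function of the other inputs.

So there is a $2\times2$ rectangle in the directions $i,j$ on which $\phi$ is additive, with both increments nonzero. The same is then true of $v$ and $w$. Each has a unique minimum on the rectangle and, being nonnegative, vanishes at no more than one of its four corners. This contradicts (A.3).

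6) It follows that $v=\alpha(\phi-c)$ and $w=(c'-\phi)/\alpha$ for some constants. By (A.3), $\phi$ takes only the values $c$ and $c'$. So $v$ is proportional to $1_\Gamma$, where $\Gamma=\{\phi=c'\}$. Step 2 now gives $f=c+1_\Gamma(x_I)\,r(x_{\sim I})$. ∎

**Lemma 4.** *If $A_f/V_f=A_g/V_g$ and this rational function is not constant, then $V_g$ is proportional to $V_f$.*

*Proof.* 1) If $m$ is a nonconstant multi-affine polynomial, then $m-c$ is reducible for at most one number $c$. To see this we use the commutator identity of Shpilka and Volkovich [14]. A factorization splits the active blocks into two nonempty groups. For directions $\zeta,\eta$ in different groups,

$$(m-c)\,\partial_\zeta\partial_\eta m=\partial_\zeta m\,\partial_\eta m.$$

Any two such splittings separate a common pair of blocks. For that pair, choose $\zeta,\eta$ so that the right side is nonzero. The identity then determines $c$.

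2) Suppose that $V_f=PW$, where $P=m_{1_\Gamma}$ and $1_\Gamma$ is a function of $x_I$, and that $W$ divides $A_f$. Comparing degrees gives $A_f=Wm_n$ for a function $n$ of $x_I$. Since $0\le A_f\le V_f$ on positive weights, continuity gives $0\le n\le1_\Gamma$. If $n$ is constant on $\Gamma$, it follows that $A_f/V_f$ is constant, which is excluded.

3) Assume that $f$ takes at least three values. Write $f=c+1_\Gamma(x_I)\,r(x_J)$, where $I$ and $J$ partition the active inputs and $|I|$ is maximal. We allow $I=\emptyset$, with $1_\Gamma=1$. The function $r$ is nonconstant, and

$$V_f=PW,\qquad P=m_{1_\Gamma},\qquad W=m_{r^2}-P\,m_r^2.$$

The polynomial $W$ has degree one in the blocks of $I$ and degree two in those of $J$.

We claim that $W$ is irreducible. Otherwise Lemma 3 gives an irreducible factor $P'=m_{1_{\Gamma'}}$ of $W$ and a gate $f=c'+1_{\Gamma'}r'$, with $r'$ nonconstant. By maximality, $I\ne\emptyset$. Both $m_f-c=Pm_r$ and $m_f-c'=P'm_{r'}$ are reducible, so $c=c'$ by step 1. Thus $P'$ divides $P$ or $m_r$.

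If $P'$ divides $P$, it also divides $m_{r^2}$. This is impossible, because $P$ and $m_{r^2}$ involve disjoint blocks. If $P'$ divides $m_r$, then $1_{\Gamma'}$ splits off from $r$, which contradicts the maximality of $I$. The claim follows.

4) The polynomial $W$ does not divide $A_f$. Otherwise, substitute a point mass at $x_I\in\Gamma$ into $A_f=Wm_n$. This gives $A_r=n(x_I)V_r$, so $n$ is constant on $\Gamma$, contrary to step 2.

The identity $A_fV_g=A_gV_f$ now shows that $W$ divides $V_g$. The variance of a two-valued function is a product of two multi-affine polynomials, so $g$ takes at least three values. Step 3 applied to $g$ gives $V_g=P_gW_g$, and $W_g$ must be proportional to $W$.

The degrees of $W$ determine $I$ and $J$. Its values at point masses are $r^2(x_J)(1-1_\Gamma(x_I))$, and their zero set determines $\Gamma$. Hence $P_g=P$, and $V_g$ is proportional to $V_f$.

5) By symmetry, it remains to treat the case where both functions take two values. After affine maps, $f=1_\Gamma$ and $V_f=P(1-P)$ with $P=m_f$. Likewise $V_g=P_g(1-P_g)$.

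We claim that one of $P$ and $1-P$ is irreducible and does not divide $A_f$. If both are irreducible, this holds because they are coprime and $V_f$ does not divide $A_f$.

Otherwise, replacing $f$ by $1-f$ if necessary, assume that $P$ is reducible. Then $\Gamma=\Gamma_1\times\Gamma_2$ with nonconstant indicators, and $1-P$ is irreducible by step 1. Suppose that $A_f=(1-P)m_n$. A point mass at $y\in\Gamma_2$ gives

$$A_{1_{\Gamma_1}}=(1-m_{1_{\Gamma_1}})\,m_{n(\cdot,y)}.$$

So $n(\cdot,y)$ does not depend on $y\in\Gamma_2$. The same holds with the two factors exchanged. Thus $n$ is constant on $\Gamma$, contrary to step 2.

6) The factor found in step 5 divides $P_g$ or $1-P_g$, and it involves all active inputs of $f$. These inputs are therefore active for $g$. By symmetry the two active sets coincide, so the quotient has degree zero in every block. Hence $g=f$ or $g=1-f$, and $V_g=V_f$. ∎

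### A.4 Proof of Lemma 1

1) If $U\ne\emptyset$ and $U\notin\mathcal K(f)$, then $f$ is a sum of functions each of which omits an input in $U$. So $D_U^\nu(f)=0$ for all $\nu$. Equal weights on $\mathcal K(f)$ therefore give a constant profile.

2) Conversely, let the profile equal $\kappa$. By (P1) and Lemma 2(a,b), there is a grid on which

$$\sum_{U\neq\emptyset}(a_U-\kappa)D_U(f^{(M)})=0$$

identically, and on which $D_U^{t^0}(f^{(M)})>0$ whenever $D_U^\mu(f)>0$.

Suppose that $U\in\mathcal K(f)$ is minimal with $a_U\ne\kappa$. Centering $f^{(M)}$ in every input of $U$ leaves a nonzero function. We can therefore choose uniform weights on $U$ and point masses elsewhere so that $D_U>0$. At these weights, the partial variances of sets not contained in $U$ vanish, and proper subsets of $U$ have weight $\kappa$. The sum reduces to $(a_U-\kappa)D_U\ne0$, a contradiction. ∎

### A.5 Proof of Theorem 1

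1) Sufficiency was noted in Section 2.2. For necessity, standardize $f$ and $g$. By (P1), $A_fV_g=A_gV_f$ on all of $\mathcal B$. By Lemma 2(a), the same identity holds almost surely for $f^{(M)}$ and $g^{(M)}$.

2) Apply Lemma 2(b) to $\mu$ and to two measures at which the profile of $f$ differs. With probability tending to one, $f^{(M)}$ and $g^{(M)}$ are nonconstant and have a nonconstant common profile. By Lemma 4, their variance polynomials are then proportional. Lemma 2(b) gives

$$\mathbb V_\nu[g]/\mathbb V_\nu[f]=\mathbb V_\mu[g]/\mathbb V_\mu[f]=1\qquad\text{for all }\nu\in\mathcal P_\delta.$$

3) By (P1), $V_f=V_g$ on $\mathcal B$. By (A.2), the centered functions $u=(f+g)/2$ and $v=(f-g)/2$ have no common active input. Thus $g=u-v$ is a reflection of $f=u+v$. ∎

### A.6 Proof of Corollary 1

We use the dimension count of [1, 16]. As $f$ and $g$ range over $\mathcal M$, the polynomials $R_{f,g}=A_fV_g-A_gV_f$ span a finite-dimensional space. Choose a nonzero finite-dimensional subspace $F\subset\mathcal B$ on which no nonzero element of this span vanishes identically.

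Pairs of standardized elements of $\mathcal M$ form a semialgebraic set of dimension $2N-4$. Put $K=2N-3$. Consider the tuples $(f,g,h^1,\dots,h^K)$ with $R_{f,g}\ne0$, $h^k\in F$ and $R_{f,g}(h^k)=0$ for all $k$. They form a semialgebraic set of dimension at most

$$2N-4+K(\dim F-1)<K\dim F.$$

Its projection to $F^K$ has measure zero. Choose a point outside this projection with all $\|h^k\|<\delta$. Equality of the indices at the corresponding measures forces $R_{f,g}=0$, and Theorem 1 applies. ∎

### A.7 Proof of Theorem 2 and Corollary 2

**Lemma 5.** *Let $f$ be standardized and satisfy Conditions 1 and 2. For standardized $g$, let $\bar g$ be its conditional expectation under $\mu$ given the active inputs of $f$. Then*

$$\min_{f'\in\mathcal R(f)}\|\bar g-f'\|_\square\le C\,\Delta(f,g),$$

*where $C$ does not depend on $g$.*

*Proof.* 1) Write $\Delta=\Delta(f,g)$. We perturb only the active inputs of $f$, setting the other blocks of $h$ to zero. Then $m_g=m_{\bar g}$. On the ball of radius $\delta$,

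$$|A_fV_g-A_gV_f|\le V_fV_g\,\Delta\le4^d\Delta.$$

By (P1), the left side is $O(\Delta)$ on every fixed ball. Here and below, all implied constants are independent of $g$.

2) By Lemma 2, we can fix a grid in the active inputs with four properties:

- the convergence in Lemma 2(a) holds for $f$;
- $f^{(M)}$ has no gate;
- $f^{(M)}$ has a nonconstant profile;
- $D_U^{t^0}(f^{(M)})>0$ whenever $D_U^\mu(f)>0$.

Put $A=A_{f^{(M)}}$ and $V=V_{f^{(M)}}$. By Lemma 3, $V$ is irreducible. It does not divide $A$, and it has degree two in every block.

Let $X$ and $Y$ be polynomials on $\mathcal T$ of degree at most two in each block, with $X(t^0)=0$. If $AX=VY$, then $V$ divides $X$, so $X$ is a constant multiple of $V$. Since $V(t^0)>0$, we get $X=Y=0$. The linear map $(X,Y)\mapsto AX-VY$ is thus injective on this finite-dimensional space. For any fixed norms,

$$\|X\|+\|Y\|\le C\,\|AX-VY\|. \tag{A.4}$$

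With $C$ doubled, (A.4) remains true for all pairs of polynomials sufficiently close to $(A,V)$.

3) Fix $\iota=\iota_l$ with $l$ large, and put $h^0=\iota(t^0)$. By continuity there is $r>0$ such that, for $\|h\|\le r$, (A.4) holds for the pair

$$A_f(h+\iota(\cdot)),\qquad V_f(h+\iota(\cdot)),$$

and $V_f(h+h^0)$ is bounded away from zero. Define

$$\rho(h)=\frac{V_g(h+h^0)}{V_f(h+h^0)},$$

$$X=(V_g-\rho(h)V_f)(h+\iota(\cdot)),\qquad Y=(A_g-\rho(h)A_f)(h+\iota(\cdot)).$$

Then $X(t^0)=0$, and the polynomial on the right of (A.4) is $(A_fV_g-A_gV_f)(h+\iota(\cdot))$. By step 1, all coefficients of $X$ are $O(\Delta)$, uniformly in $\|h\|\le r$.

4) We show that $\rho$ is almost constant. Let $U$ be maximal among the sets with $D_U^\mu(f)>0$. Since $D_U^{t^0}(f^{(M)})>0$, there are directions $z_i$, $i\in U$, along which the mixed derivative of $m_{f^{(M)}}$ at $t^0$ is nonzero. Let $\zeta_i$ be their images under the linear part of $\iota$, and put $\partial=\prod_{i\in U}\partial_{\zeta_i}$.

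If $l$ was chosen large enough, then $b=\partial m_f(h^0)\ne0$ for each such $U$. In terms of the decomposition of $f$ under $\mu$,

$$m_f(h)=\sum_{U'}\int f_{U'}\prod_{i\in U'}h_i\,d\mu.$$

Maximality of $U$ therefore implies that $\partial m_f\equiv b$. Applying (A.1) to $X$ gives

$$\rho(h)\,b^2=\big(\partial m_g(h+h^0)\big)^2+O(\Delta).$$

The square on the right does not depend on the blocks in $U$. So setting these blocks of $h$ to zero changes $\rho$ by $O(\Delta)$. The maximal sets cover all active inputs, and hence $\rho(h)=\rho(0)+O(\Delta)$.

Thus $V_g-\rho(0)V_f=O(\Delta)$ on the ball of radius $r$ about $h^0$. By (P1), the same holds on the unit ball about $0$. Since $V_f(0)=V_g(0)=1$, we have $\rho(0)=1+O(\Delta)$. Therefore $V_g-V_f=O(\Delta)$ on the unit ball.

5) The proof of (A.2), restricted to the active blocks, now gives $[f-\bar g]_i\,[f+\bar g]_i=O(\Delta)$. For active $i$, the sum of the two factors is at least $2[f]_i>0$. So there are signs $\sigma_i$ with $[\bar g-\sigma_if]_i=O(\Delta)$.

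Let $U$ be a set of active inputs containing $i$, and let $\zeta_j$, $j\in U$, be centered with $|\zeta_j|\le1$. The integral $\int u\prod_{j\in U}\zeta_j\,d\mu$ is an alternating sum of $2^{|U|-1}$ values of $\partial_{\zeta_i}m_u$ on the unit ball. Hence

$$\Big|\int(\bar g-\sigma_if)\prod_{j\in U}\zeta_j\,d\mu\Big|\le C\Delta. \tag{A.5}$$

6) Suppose that $f_U\ne0$ and that $U$ contains inputs with opposite signs. Then (A.5) gives $|\int f_U\prod_{j\in U}\zeta_j\,d\mu|\le C\Delta$ for all such $\zeta_j$. So $\Delta$ exceeds a positive constant independent of $g$. The lemma is then trivial, since $\|\bar g-f\|_\square\le2$.

Otherwise the signs have a common value $\sigma_U$ on each $U$ with $f_U\ne0$. Then $f'=\sum_U\sigma_Uf_U$ is a reflection of $f$, and (A.5) holds with $f'$ in place of $\sigma_if$. In the definition of the cut norm, split each $\phi_j$ into its mean and its centered part. The function $\bar g-f'$ is centered and depends only on active inputs, so (A.5) bounds every nonzero term. ∎

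**Proof of Theorem 2.**

1) Standardize $f$ and $g$, and let $f'$ be the reflection from Lemma 5. Both $g$ and $f'$ have norm one, so

$$\mathcal E_*^2\le\|g-f'\|_\mu^2=2\langle f',f'-g\rangle_\mu=2\langle f',f'-\bar g\rangle_\mu. \tag{A.6}$$

Each of the finitely many reflections lies within $\varepsilon$, in $L^2(\mu)$, of a finite sum of products of bounded univariate functions. By Lemma 5, $\mathcal E_*^2\le C_\varepsilon\Delta+4\varepsilon$ for every $\varepsilon>0$. Together with (2.1), this proves (i).

2) Condition 3 is preserved by linear combinations and by integrating out inputs. It therefore holds for each reflection, and gives $|\langle f',u\rangle_\mu|\le C\|u\|_\square$. Now (A.6), Lemma 5 and (2.1) prove (ii).

3) For $\nu\in\mathcal P_\delta$,

$$H_U(f+u)-H_U(f)=2\int u\,\mathbb E_\nu(f\mid x_U)\,\frac{d\nu}{d\mu}\,d\mu+H_U(u).$$

The factor multiplying $u$ satisfies Condition 3 uniformly in $\nu$, and $0\le H_U(u)\le2^d\|u\|_\mu^2$. Also $V_f\ge(1-\delta)^d$ and

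$$G^\nu(g)-G^\nu(f)=\frac{A_g-A_f-G^\nu(g)\,(V_g-V_f)}{V_f}.$$

Consequently, for any weights and any $\delta\in(0,1)$,

$$\Delta(f,f+u)\le C\big(\|u\|_\square+\|u\|_\mu^2\big). \tag{A.7}$$

4) Apply (A.7) to any reflection $f'$, with $u=g-f'$. Here $\|u\|_\mu^2=-2\langle f',u\rangle_\mu\le C\|u\|_\square$, which gives the upper bound in (3.2). The lower bound is Lemma 5 with $\bar g=g$.

Corollary 2 follows by combining the upper bound for each $S_U$ and $\delta'$ with the lower bound for $G$ and $\delta$. ∎

### A.8 Proof of Theorem 3

Put $q=2d/(d+1)$. For a real array $c$ indexed by $\{0,\dots,m-1\}^d$, let

$$|||c|||=\sup_{|y_i(k_i)|\le1}\Big|\sum_kc_k\prod_iy_i(k_i)\Big|.$$

We use two classical results.

- The Bohnenblust–Hille inequality [3] states that $(\sum_k|c_k|^q)^{1/q}\le C_d\,|||c|||$.
- The Kahane–Salem–Zygmund bound [8] provides an array $\sigma$ of signs with $|||\sigma|||\le C_d\,m^{(d+1)/2}$. It also follows from Hoeffding's inequality and a union bound over the $2^{dm}$ sign vectors $y$.

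1) Let $\|u\|_{C^p}\le1$ and $\|u\|_\square\le\eta\le1/2$. Divide the cube into $m^d$ equal cubes $Q_k$. Let $\Pi_m$ be the orthogonal projection onto piecewise polynomials of degree at most $\lceil p\rceil$ in each variable. These projections are uniformly bounded in $L^\infty$, so Taylor's formula gives

$$\|u-\Pi_mu\|_\infty\le C_0m^{-p}.$$

Let $\ell_j$ be the Legendre polynomials on $[0,1]$, scaled so that $\sup|\ell_j|=1$. For a multi-index $\alpha$ put

$$c_k^\alpha=\int_{Q_k}u\prod_i\ell_{\alpha_i}(mx_i-k_i)\,dx.$$

By the definition of the cut norm, $|||c^\alpha|||\le\eta$. On $Q_k$ we have $|\Pi_mu|\le Cm^d\sum_\alpha|c_k^\alpha|$. The bound $|c_k^\alpha|\le\eta$ and the Bohnenblust–Hille inequality yield, respectively,

$$\|\Pi_mu\|_\infty\le Cm^d\eta,\qquad\|\Pi_mu\|_{L^q}\le Cm^{(d-1)/2}\eta.$$

2) Optimizing over $m$ in the first bound gives $\|u\|_\infty\le\tau_1=\min\{1,C\eta^{p/(p+d)}\}$. For $0<\tau\le1$, choose $m\asymp\tau^{-1/p}$ with $C_0m^{-p}\le\tau/2$. The second bound and Markov's inequality give

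$$\mu(|u|>\tau)\le C\eta^q\tau^{-s},\qquad s=q\,\frac{2p+d-1}{2p}.$$

Therefore

$$\|u\|_\mu^2\le C\int_0^{\tau_1}\tau\min\{1,\eta^q\tau^{-s}\}\,d\tau.$$

We have $s>2$ exactly when $p<d(d-1)/2$, and $s=2$ at equality. Evaluating the integral gives

$$\|u\|_\mu\lesssim\begin{cases}\eta^{2p/(2p+d-1)},&p<d(d-1)/2,\\ \eta^{d/(d+1)}\sqrt{\ln(1/\eta)},&p=d(d-1)/2,\\ \eta^{(2p+d)/(2p+2d)},&p>d(d-1)/2.\end{cases} \tag{A.8}$$

3) The function $f$ is continuous on the cube, so Condition 2 holds. Its reflections belong to $C^p$. If $\Delta(f,g)\le\varepsilon$, then (3.2) gives a reflection with $\|g-f'\|_\square\le C\varepsilon$. Apply (A.8) to a fixed multiple of $g-f'$. Combined with $\mathcal E_*\lesssim\varepsilon^{1/2}$ from (3.1), this proves the upper bounds.

4) For the lower bounds, fix a nonzero smooth function $\psi$ with compact support in $(0,1)$ and mean zero. Put

$$u_m(x)=\kappa\,m^{-p}\sum_k\sigma_k\prod_i\psi(mx_i-k_i),\qquad g_m=\frac{f+u_m}{\|f+u_m\|_\mu},$$

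where $|\sigma_k|\le1$. The bumps have disjoint supports, so $\|u_m\|_{C^p}\le C\kappa$. For a small fixed $\kappa>0$ and all large $m$, the function $g_m$ is standardized and $\|g_m\|_{C^p}\le L$.

With the Kahane–Salem–Zygmund signs,

$$\|u_m\|_\mu\asymp m^{-p},\qquad\|u_m\|_\square\lesssim m^{-p-(d-1)/2}.$$

With one coefficient equal to $1$ and the others zero,

$$\|u_m\|_\mu\asymp m^{-p-d/2},\qquad\|u_m\|_\square\lesssim m^{-p-d}.$$

5) In both cases $|\langle f,u_m\rangle_\mu|\le C\|u_m\|_\square=o(\|u_m\|_\mu)$. Reflections other than $\pm f$ stay at a positive distance from the affine images of $g_m$. Thus, for large $m$,

$$\mathcal E_*^2(f,g_m)=\frac{\|u_m\|_\mu^2-\langle f,u_m\rangle_\mu^2}{\|f+u_m\|_\mu^2}\asymp\|u_m\|_\mu^2.$$

By (A.7), $\Delta(f,g_m)\le C(m^{-p-(d-1)/2}+m^{-2p})$ in the first case, and $\Delta(f,g_m)\le Cm^{-p-d}$ in the second. Take the smallest $m$ for which the relevant bound is at most $\varepsilon$. This gives

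$$\omega(\varepsilon)\gtrsim\varepsilon^{\max\{1/2,\ 2p/(2p+d-1)\}}\qquad\text{and}\qquad\omega(\varepsilon)\gtrsim\varepsilon^{(2p+d)/(2p+2d)}.$$

Since $(2p+d)/(2p+2d)>1/2$, the smaller of these two exponents is $\theta$. ∎
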